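# SEMIDEFINITE RECOVERY FROM THE STFT MAGNITUDE WITH LESS THAN HALF OVERLAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The semidefinite relaxation for recovering a signal from its Short-Time Fourier Transform (STFT) magnitude is known to be exact for almost all signals when adjacent sections overlap by at least one half and a short initial segment is given. Simulations have suggested that one half is also the location of a phase transition. In this work, we ask whether the relaxation, given the same initial segment, needs that much overlap. For real i.i.d. Gaussian signals and a rectangular window of length $W\to\infty$, we show that it does not. There is a sharp phase transition, and it lies between 21% and 39% overlap. We assume that the last section ends at the last sample and that the signal has length at most $\exp(W^{1/300})$. The same transition occurs without prior information if the first sample is replaced by a sufficiently large one.

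***Index Terms***— Short-Time Fourier Transform magnitude, semidefinite relaxation, phase transition, random trigonometric polynomials.

## 1. INTRODUCTION

STFT phase retrieval is the problem of recovering a signal from the Fourier magnitudes of its short-time sections. It arises in speech processing and in ptychography. If the window has length $W$ and advances by $L$ samples, the cost of acquisition is governed by the ratio $W/L$.

Jaganathan, Eldar and Hassibi [1] showed that $W>L$ suffices for almost all signals to be uniquely identified. They also proved that the semidefinite relaxation proposed in [2] is exact when $L=1$. Their simulations, with Gaussian signals of length 32, indicated a phase transition at $W=2L$. In [3], they conjectured that the relaxation recovers most signals when $W\ge 2L$, and proved this when the first $\lfloor L/2\rfloor+1$ samples are known.

The condition $W\ge2L$ goes back to the sequential method of Nawab, Quatieri and Lim [4]. Other guarantees concern non-convex algorithms [5], the number of measurements needed for uniqueness [6], or Gaussian windows in continuous time [7]. We know of no published guarantee for the relaxation of [1, 2] with $W<2L$, where it has been expected to fail.

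In this work, we ask how much overlap the relaxation needs once it has been started correctly. We make two contributions:

**(i) A criterion for exactness:** When $W<2L$, the $2L-W$ central samples of a section belong to no other section. We show that exactness depends on whether a vector supported on these samples can follow the Fourier phase of the section to within $\pi/2$ at every frequency (Theorem 3.1).

**(ii) A phase transition below half overlap:** For Gaussian signals, a long rectangular window and the prior information of [3], we show that the relaxation has a sharp threshold in $W/L$. Asymptotically, it lies between $3-\sqrt3\approx1.268$ and $13/8=1.625$ (Theorem 4.1). The prior information can be replaced by one large first sample (Corollary 4.1).

We do not settle the conjecture of [3], which assumes neither kind of start.

Section 2 sets up the problem. The criterion is derived in Section 3 and the phase transition in Section 4. Section 5 proves the concentration inequality that makes the transition sharp.

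## 2. PROBLEM SETUP

Let $\mathbf x\in\mathbb R^N$, and let the window have $W$ unit entries. Throughout,
$$L<W<2L,\qquad W\le N/2,\qquad N=KL+1$$
for an integer $K$, which is then at least 3. The sections of [1] are the intervals
$$I_m=[mL-W+1,\,mL]\cap[0,N-1],\qquad 0\le m\le K.$$
Thus $I_0=\{0\}$, $I_1=[0,L]$, and the other sections have length $W$. For $m\ge1$, the sections $I_m$ and $I_{m+1}$ share $W-L$ samples.

We use the following notation:

- $\mathbf x_m$ and $\mathbf X_m$ are the restrictions of a vector $\mathbf x$ to $I_m$ and of a matrix $\mathbf X$ to $I_m\times I_m$.
- For $\mathbf s\in\mathbb R^\ell$, $F_{\mathbf s}(\theta)=\sum_{k=0}^{\ell-1}s[k]e^{i(k-(\ell-1)/2)\theta}$. Its real part is even and its imaginary part is odd.
- The *spectrum* of a symmetric matrix $\mathbf S$ is $\sum_{j,k}S[j,k]e^{i(j-k)\theta}$. The spectrum of $\mathbf{ss}^T$ is $|F_{\mathbf s}|^2$.
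- $C$ and $c$ denote positive absolute constants.

Since $W\le N/2$, the $N$-DFT magnitude of $\mathbf x_m$ determines $|F_{\mathbf x_m}|^2$. The relaxation is therefore the following program over real symmetric matrices:
$$
\begin{aligned}
&\text{minimize}&&\operatorname{trace}(\mathbf X)&&\text{(R)}\\
&\text{subject to}&&\mathbf X_m\text{ has spectrum }|F_{\mathbf x_m}|^2\ \text{ for }0\le m\le K,\qquad \mathbf X\succeq0,\\
&&&X[j,k]=x[j]x[k]\ \text{ for }0\le j,k\le\lfloor L/2\rfloor .
\end{aligned}
$$
The last line is the prior information of [3, Theorem IV.1]. Without it, we obtain the program in Algorithm 1 of [1], which we call (R$_0$).

**Alignment length:** Let $\mathbf s\in\mathbb R^\ell$ be non-zero, and let $1\le d\le\ell$ have the parity of $\ell$. A *$d$-witness* for $\mathbf s$ is a non-zero $\mathbf h\in\mathbb R^\ell$, supported on the $d$ central positions, such that
$$\operatorname{Re}\big(\overline{F_{\mathbf s}(\theta)}F_{\mathbf h}(\theta)\big)\ge0\quad\text{for all real }\theta. \tag{1}$$
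It is *strict* if (1) is strict everywhere. The *alignment length* $D(\mathbf s)$ is the least $d$ for which a $d$-witness exists. Taking $\mathbf h=\mathbf s$ shows that $D(\mathbf s)\le\ell$.

## 3. EXACT RECOVERY

In this section, we reduce the analysis of (R) to the alignment lengths of the sections.

**Theorem 3.1.** *The following hold.*

1. *If $\mathbf x$ is nowhere-vanishing and $D(\mathbf x_m)>2L-W$ for $2\le m\le K$, then $\mathbf{xx}^T$ is the only feasible point of (R).*
2. *For almost all $\mathbf x$, if $D(\mathbf x_m)\le 2L-W$ for both $m=K-1$ and $m=K$, then $\mathbf{xx}^T$ is not a minimizer of (R) or of (R$_0$).*

*Proof.* Let $\mathbf X$ be feasible. Lemma 3.1, with $\ell=L+1$ and $p=\lfloor L/2\rfloor+1$, gives $\mathbf X_1=\mathbf x_1\mathbf x_1^T$, because $\ell-2p\le0$. Applying it repeatedly with $\ell=W$ and $p=W-L$ gives $\mathbf X_m=\mathbf x_m\mathbf x_m^T$ for every $m$.

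Write $\mathbf X$ as the Gram matrix of vectors $\mathbf v_k$. For $k\in I_m$, we then have $\mathbf v_k=x[k]\mathbf e_m$ for a unit vector $\mathbf e_m$. Adjacent sections overlap, so all the $\mathbf e_m$ agree. This proves the first part.

For the second part, Lemma 3.2 supplies strict $(2L-W)$-witnesses $\mathbf h$ and $\mathbf h'$ for $\mathbf x_{K-1}$ and $\mathbf x_K$. For small $\epsilon>0$,
$$q=|F_{\mathbf x_{K-1}}|^2-|F_{\mathbf x_{K-1}}-\epsilon F_{\mathbf h}|^2$$
is a positive even trigonometric polynomial. Its degree is at most $\frac{W-1}2+\frac{2L-W-1}2=L-1$. By the Fejér–Riesz theorem, $q$ is the spectrum of $\mathbf{zz}^T$ for a real $\mathbf z$ supported on the last $L$ positions of $I_{K-1}$. We shift $\mathbf z$ so that its last entry is non-zero. Its restriction $\mathbf z_o$ to $I_{K-1}\cap I_K$ is then non-zero, and tends to zero with $\epsilon$.

Choose first $\epsilon'$ and then $\epsilon$ so small that
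$$q'=|F_{\mathbf x_K}|^2-|F_{\mathbf x_K}-\epsilon'F_{\mathbf h'}|^2-|F_{\mathbf z_o}|^2$$
is positive as well. Its degree is at most $L-1$, so it is the spectrum of $\mathbf z'\mathbf z'^T$ for a real $\mathbf z'$ supported on the last $L$ positions of $I_K$. Extend all vectors by zero and set
$$\mathbf y=\mathbf x-\epsilon\mathbf h-\epsilon'\mathbf h',\qquad \mathbf X=\mathbf{yy}^T+\mathbf{zz}^T+\mathbf z'\mathbf z'^T .$$
Each witness is seen by only one section, so $\mathbf X$ is feasible.

The diagonal of $\mathbf X-\mathbf{xx}^T$ vanishes outside $I_{K-1}\cup I_K$. It sums to zero over each of these two sections, and to $\|\mathbf z_o\|^2$ over their intersection. Hence $\operatorname{trace}(\mathbf X)=\|\mathbf x\|^2-\|\mathbf z_o\|^2<\|\mathbf x\|^2$. □

**Lemma 3.1.** *Let $\mathbf s\in\mathbb R^\ell$ and $1\le p\le \ell$, with $s[0]\ne0$ and $D(\mathbf s)>\ell-2p$. If $\mathbf S\succeq0$ has the same spectrum and the same leading $p\times p$ block as $\mathbf{ss}^T$, then $\mathbf S=\mathbf{ss}^T$.*

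*Proof.* Let $\mathbf y$ be the first column of $\mathbf S$ divided by $s[0]$, and let $\mathbf h=\mathbf s-\mathbf y$. The first $p$ entries of $\mathbf h$ vanish. The Schur complement $\mathbf Z=\mathbf S-\mathbf{yy}^T$ is positive semidefinite, so its first $p$ rows and columns vanish. Its spectrum
$$|F_{\mathbf s}|^2-|F_{\mathbf y}|^2=2\operatorname{Re}(\overline{F_{\mathbf s}}F_{\mathbf h})-|F_{\mathbf h}|^2 \tag{2}$$
is therefore non-negative and has degree less than $\ell-p$.

For $k\ge\ell-p$, the $k$th coefficient of (2) gives $\sum_{j=0}^{\ell-1-k}s[j]h[j+k]=0$. This is the triangular system used in [3, 4], and it shows that the last $p$ entries of $\mathbf h$ vanish. If $\mathbf h\ne0$, then (2) makes it an $(\ell-2p)$-witness, contrary to the hypothesis. Hence $\mathbf h=0$. Now (2) gives $\operatorname{trace}(\mathbf Z)=0$, so $\mathbf Z=0$. □

**Lemma 3.2.** *Almost every $\mathbf s$ that has a $d$-witness has a strict one.*

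*Proof.* Almost every $F_{\mathbf s}$ has no real zero, so assume this. Let $\mathbf h$ be a $d$-witness. The function $F_{\mathbf h}$ has at most $d-1$ real zeros modulo $2\pi$, placed symmetrically about the origin. By interpolation, there is a real $\mathbf h_1$ supported on the central $d$ positions with $F_{\mathbf h_1}=F_{\mathbf s}$ at these zeros.

For $\epsilon>0$, we have $\operatorname{Re}(\overline{F_{\mathbf s+\epsilon\mathbf h}}F_{\mathbf h})\ge\epsilon|F_{\mathbf h}|^2$. By compactness, $\mathbf h+\epsilon'\mathbf h_1$ is a strict witness for $\mathbf s+\epsilon\mathbf h$ when $\epsilon'>0$ is small. Thus $\mathbf s$ lies in the closure of the set of vectors with a strict $d$-witness. That set is open and semialgebraic, so its boundary has measure zero. □

A section dominated by one central sample has a strict witness. Hence, for every $W<2L$, the relaxation fails on an open set of signals. What matters for random signals is the probability of this failure.

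## 4. PHASE TRANSITION

Let $\mathbf s\in\mathbb R^W$ have i.i.d. standard Gaussian entries, and define
$$r_W=\frac{2}{1+\mathbb E D(\mathbf s)/W}.$$

**Theorem 4.1.** *We have*
$$3-\sqrt3\le\liminf_{W\to\infty}r_W\le\limsup_{W\to\infty}r_W<\frac{13}8 .$$
*Fix $\epsilon>0$ and let $W$ be sufficiently large. In the setup of Section 2, let $\mathbf x$ have i.i.d. standard Gaussian entries. With probability at least $1-N\exp(-W^{1/200})$,*

1. *if $W/L\ge r_W+\epsilon$, then $\mathbf{xx}^T$ is the only feasible point of (R);*
2. *if $W/L\le r_W-\epsilon$, then $\mathbf{xx}^T$ is not a minimizer of (R).*

*Proof.* The bounds on $r_W$ follow from Lemma 4.1. In the first case, $2L-W\le\mathbb ED(\mathbf s)-\epsilon W/2$. In the second, $2L-W\ge\mathbb ED(\mathbf s)+\epsilon W/2$. By Theorem 5.1 and a union bound, all the $D(\mathbf x_m)$ with $m\ge2$ lie within $\epsilon W/4$ of their mean, with the stated probability. Theorem 3.1 completes the proof. □

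A leading impulse makes a signal minimum phase, a device used for Fourier phase retrieval in [8]. Here it replaces the prior information.

**Corollary 4.1.** *Theorem 4.1 holds for (R$_0$) if $x[0]$ is replaced by any number of modulus at least $2L$.*

*Proof.* The sections with $m\ge2$ do not contain $x[0]$, so we only need to show that $\mathbf X_1=\mathbf x_1\mathbf x_1^T$. With probability at least $1-e^{-cL}$, we have $|x[0]|>\sum_{k=1}^L|x[k]|$. Then $\sum_{k\le L}x[k]z^k$ has no zero in the closed unit disc.

If $\mathbf h$ were an $(L-1)$-witness for $\mathbf x_1$, then $\sum h[k]z^k/\sum_{k\le L}x[k]z^k$ would be analytic in the disc, vanish at the origin, and have non-negative real part. It would therefore be zero. Hence $D(\mathbf x_1)=L+1$. Section $I_0$ fixes $X[0,0]$, and Lemma 3.1 applies with $p=1$. □

From now on, write $F_{\mathbf s}=P+iQ$ and $F_{\mathbf h}=A+iB$, so that (1) reads $PA+QB\ge0$. The functions $P$ and $Q$ depend on the symmetric and antisymmetric parts of $\mathbf s$, respectively, and are therefore independent.

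**Lemma 4.1.** *As $W\to\infty$,*
$$0.232-o(1)\le\mathbb ED(\mathbf s)/W\le1/\sqrt3+o(1).$$

*Proof.* Let $J=[W^{-1/2},\pi-W^{-1/2}]$.

*Upper bound:* Let $\theta_1,\dots,\theta_Z$ be the zeros of $P$ in $[0,2\pi)$, counted with multiplicity. Then $Z\equiv W-1\pmod 2$. For one choice of sign, $A=\pm\prod_j\sin((\theta-\theta_j)/2)$ has the sign of $P$ everywhere, and it is even. Taking $B=0$ gives $D(\mathbf s)\le Z+1$.

The mean of $Z$ is estimated as in Dunnage's count [9]. Uniformly on $J$, $\operatorname{Var}P\sim W/2$ and $\operatorname{Var}P'\sim W^3/24$. By the Kac–Rice formula [10], the density of zeros on $\pm J$ is at most
$$\frac1\pi\sqrt{\operatorname{Var}P'/\operatorname{Var}P}\sim \frac{W}{2\sqrt3\,\pi}.$$
The rest of the circle contains $o(W)$ zeros on average, by Lemma 5.2(b). Hence $\mathbb EZ\le W/\sqrt3+o(W)$.

*Lower bound:* Almost surely, the zeros of $Q$ in $(0,\pi)$ are simple and $P$ does not vanish at them. Let $S$ be the number of sign changes of $P$ along this sequence of zeros. We claim that
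$$D(\mathbf s)\ge2S+1. \tag{3}$$

Consider a $d$-witness. On $(0,\pi)$, each of $A$ and $B$ is a positive function times a polynomial in $\cos\theta$ of degree at most $(d-1)/2$. At the zeros of $Q$ we have $PA\ge0$, so $A$ alternates weakly in sign at $S+1$ points. A non-zero polynomial with this property has degree at least $S$, as its $S$th divided difference shows. If instead $A\equiv0$, then $B\not\equiv0$ and $QB\ge0$. In that case $B$ vanishes at all the zeros of $Q$, and there are at least $S$ of them. This proves (3).

To estimate $\mathbb ES$, put
$$\rho(t)=\frac{\sin t}{t},\qquad g(t)=\frac{\arccos\rho(t)}\pi,\qquad t_0=0.9\pi .$$
We have
$$g(t)\ge\frac{\min(t,t_0)}{2\pi}\quad\text{for }t\ge0. \tag{4}$$
Indeed, $\rho(t)=\cos(t/2)\rho(t/2)\le\cos(t/2)$ on $[0,\pi]$. For $t\ge\pi$, checking $[\pi,2\pi]$, $[2\pi,7]$ and $[7,\infty)$ separately gives $\rho(t)\le1/7<\cos(t_0/2)$.

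The covariances of $P$ and $Q$ are $\frac12\big(\Delta(\theta-\theta')\pm\Delta(\theta+\theta')\big)$, where $\Delta(\theta)=\sin(W\theta/2)/\sin(\theta/2)$. Rescale by $t=W\theta/2$, so that $J$ has length $(1-o(1))\pi W/2$. Uniformly on $J$, both processes have correlation $\rho(\tau)+O(W^{-1/2})$ at distance $\tau$. Each therefore takes opposite signs at two such points with probability $g(\tau)+o(1)$.

Let $\tau_j$ be the gaps between consecutive zeros of $Q$ in $J$. There are fewer than $W$ of them. By independence and (4),
$$\mathbb E[S\mid Q]\ge\frac1{2\pi}\sum_j\min(\tau_j,t_0)-o(W).$$
The sum, increased by $t_0$, is at least the measure of the set of $t$ for which $[t,t+t_0]$ lies in $J$ and contains a zero of $Q$. Such an interval contains a zero whenever $Q$ has opposite signs at its ends. Hence $\mathbb ES\ge g(t_0)W/4-o(W)$.

Finally, $\rho(t_0)=\sin(0.1\pi)/(0.9\pi)<1/9$, so $g(t_0)>0.464$. Now use (3). □

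## 5. CONCENTRATION OF THE ALIGNMENT LENGTH

A shortest witness may satisfy (1) with almost no margin at many frequencies, so we have no direct control of $D$ under small perturbations of $\mathbf s$. Instead, we find many directions along which even a large perturbation changes $D$ by a bounded amount. Throughout this section, $W$ is large,
$$n=W-1,\qquad T=n^{1/100}.$$

**Theorem 5.1.** *For a standard Gaussian $\mathbf s\in\mathbb R^W$,*
$$\Pr\big(|D(\mathbf s)-\mathbb ED(\mathbf s)|>Cn/T\big)\le Ce^{-T/2}.$$

*Proof.* Let $(U,V)$ be either $(P,Q)$ or $(Q,P)$. Define polynomials by $u(e^{i\theta})=e^{in\theta/2}U(\theta)$ and $v(e^{i\theta})=e^{in\theta/2}V(\theta)$. Up to a constant of modulus one,
$$v(z)=\tfrac12\sum_{k=0}^n s[k](z^k\pm z^{n-k}). \tag{5}$$
Almost surely, $v$ has $n$ simple non-zero roots, since this is true of $z^n\pm1$. The maps $\zeta\mapsto\bar\zeta$ and $\zeta\mapsto1/\zeta$ split the roots into *orbits* of size at most four.

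Let $\Omega=\{1-T^2/n\le|z|\le1\}$. An orbit is *good* if it has a representative $\zeta\in\Omega$ with $|v'(\zeta)|\ge T^{-8}n^{3/2}$. Fix a $V$ satisfying the conclusions of Lemma 5.2. Then $U$ is a standard Gaussian vector in the space $\mathcal U$ of its possible values, with the norm of $L^2(d\theta/2\pi)$.

*Decomposing $U$:* Since $U/V$ is odd, $u/v$ takes opposite values at $0$ and $\infty$. Partial fractions therefore give
$$u=\sum_{v(\zeta)=0}t_\zeta f_\zeta,\qquad t_\zeta=\frac{n\,u(\zeta)}{v'(\zeta)},\qquad f_\zeta(z)=\frac{v(z)(z+\zeta)}{2n\zeta(z-\zeta)}. \tag{6}$$
The function $U/V$ is odd and real, and these two symmetries permute the terms $t_\zeta f_\zeta/v$ within each orbit $O$. Their sum $\sigma_O$ is thus odd and real. So $U=\sum_O\sigma_OV$ is a direct sum decomposition of $\mathcal U$. By Lemma 5.1, changing one component changes $D$ by at most 8.

Let $\mathcal U_0$ be the sum of the subspaces belonging to orbits that are not good. Let $f(U)$ be the value of $D$ after the $\mathcal U_0$-component of $U$ has been deleted. By Lemma 5.2(c),
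$$|D-f|\le Cn/T. \tag{7}$$

The component of a good orbit is a real-linear function of $t_\zeta$, where $\zeta$ is its representative. The possible values of $t_\zeta$ form a real subspace of $\mathbb C$. An orthonormal basis of that subspace gives at most two vectors in $\mathcal U$. Let $e_1,\dots,e_r$, with $r\le n$, be all the vectors obtained in this way. Each satisfies
$$|e_j(\theta)|\le2|f_\zeta(e^{i\theta})|+2|f_\zeta(e^{-i\theta})|$$
for the corresponding $\zeta$.

*Bounding the vectors:* Lemma 5.2(a) and Bernstein's inequality give
$$|f_\zeta(z)|\le \frac{CT\sqrt n}{1+n|z-\zeta|}\qquad\text{for }|z|=1.$$
By Lemma 5.2(b), a sector of $\Omega$ of angle $1/n$ contains at most $CT^3$ roots. Hence $\|e_j\|_{L^1}\le CTn^{-1/2}\log n$ and $\sum_j|e_j(\theta)|\le CT^4\sqrt n\log n$. Integrating the inequality $|\sum_j t_je_j|^2\le(\sum_j|e_j|)(\sum_jt_j^2|e_j|)$ yields
$$\Big\|\sum_jt_je_j\Big\|^2\le CT^5(\log n)^2\sum_jt_j^2. \tag{8}$$

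*Bounding the coefficients:* Bound $|u(\zeta)|^2$ by its mean over the disc of radius $1/n$ about $\zeta$. For good representatives, these discs overlap at most $CT$ times. They lie in an annulus of width $CT^2/n$ inside $|z|\le1+1/n$. Summing over the representatives gives $\sum|u(\zeta)|^2\le CT^3n\|U\|^2$, and so
$$\sum|t_\zeta|^2\le CT^{19}\|U\|^2. \tag{9}$$

*Conclusion:* By (8) and (9), Lemma 5.3 applies to $f$ with $\Lambda=CT^{10}$. Taking $\lambda=n/T$ gives a failure probability of at most $4\exp(-cT^{58})$.

We now use (7) for both choices of $(U,V)$. There are functions $\mu_1$ and $\mu_2$ such that, outside an event of probability $Ce^{-T/2}$, $D$ is within $Cn/T$ of both $\mu_1(Q)$ and $\mu_2(P)$. By independence, there is a fixed $P_0$ such that $|\mu_1(Q)-\mu_2(P_0)|\le Cn/T$ outside an event of probability $Ce^{-T/2}$. Thus $D$ concentrates about the constant $\mu_2(P_0)$. Since $1\le D\le W$, this constant is within $Cn/T$ of $\mathbb ED$. □

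**Lemma 5.1.** *Let $O\subset\mathbb C\setminus\{0\}$ be closed under conjugation, and let*
$$\sigma(\theta)=\frac{R(e^{i\theta})}{\prod_{\zeta\in O}(e^{i\theta}-\zeta)}$$
*be real and odd, where $R$ is a polynomial and $\deg R\le|O|\le4$. Suppose that two non-zero vectors in $\mathbb R^W$ have transforms related by $(P',Q')=(P+\sigma Q,\,Q)$ or by $(P',Q')=(P,\,Q+\sigma P)$. Then their alignment lengths differ by at most 8.*

*Proof.* Let $G(\theta)=\prod_{\zeta\in O}|e^{i\theta}-\zeta|^2$. Both $G$ and $\sigma G$ are real trigonometric polynomials of degree at most four. The first is even and the second is odd. Given a $d$-witness $(A,B)$, take
$$(A',B')=(GA,\ GB-\sigma GA)\quad\text{or}\quad(A',B')=(GA-\sigma GB,\ GB),$$
respectively. This pair is non-zero, $A'$ is even, $B'$ is odd, and
$$P'A'+Q'B'=G(PA+QB)\ge0.$$
It is a $(d+8)$-witness, unless $d+8>W$, in which case there is nothing to prove. Replacing $\sigma$ by $-\sigma$ gives the reverse inequality. □

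The treatment of nearly degenerate roots in the next lemma follows an idea of Nazarov and Sodin [11].

**Lemma 5.2.** *With probability at least $1-Ce^{-T/2}$, the polynomial (5) satisfies the following:*

*(a) $|v|\le T\sqrt n$ on the closed unit disc.*

*(b) Every disc of radius $2/n$ centered in the closed unit disc contains at most $CT$ roots.*

*(c) At most $Cn/T$ orbits are not good.*

*Proof.* For (a), apply the Gaussian tail bound at $8n$ equally spaced points of the circle, and use Bernstein's inequality. The failure probability is at most $Cne^{-cT^2}$. It follows that $|v''|\le Tn^{5/2}$ on the unit disc, and that $|v|\le CT\sqrt n$ for $|z|\le1+8/n$.

For (b), the identity $1-z^2=(1\pm z^n)-z(z\pm z^{n-1})$ gives $\mathbb E|v(z)|^2\ge|1-z^2|^2/8$ on the unit disc. Choose a $(2/n)$-net of this disc with at most $Cn^2$ points, containing the origin and staying at distance at least $1/n$ from $\pm1$. Outside an event of probability $Cn^3e^{-T}$, we have $|v|\ge e^{-T}$ on the net. Jensen's formula, with radii $4/n$ and $8/n$ about each net point, gives (b).

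For (c), note that every orbit meets the closed unit disc. Jensen's formula at the origin shows that at most $Cn/T$ roots have $|\zeta|<1-T^2/n$. By (b), at most $CT^3\sqrt n$ roots in $\Omega$ have $|\sin\arg\zeta|\le2n^{-1/2}$. It remains to count the other roots in $\Omega$ with $|v'(\zeta)|<T^{-8}n^{3/2}$.

Define
$$\Omega'=\{e^{i(a+ib)}:\ 0\le b\le2T^2/n,\ |\sin a|\ge n^{-1/2}\},$$
$$\psi=T^{15}n^{-1/2}|v|+T^7n^{-3/2}|v'|,$$
and let $\Phi$ be the area average of $\min(1,(5-\psi)_+)$ over $\Omega'$. By Taylor's theorem, $\psi\le4$ at all points of the unit disc within $T^{-8}/n$ of a root being counted. These points form a subset of $\Omega'$ of area at least $cT^{-16}n^{-2}$. The subsets overlap at most $CT$ times, and $\Omega'$ has area at most $CT^2/n$. So there are at most $CT^{19}n\Phi$ such roots, and it suffices to show that $\Phi\le CT^{-20}$.

Fix $e^{i\theta}\in\Omega'$ with $\theta=a+ib$, and put $\omega_k=k-n/2$. Then
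$$e^{-nb/2}\Big(\operatorname{Re}V(\theta),\ \tfrac2n\operatorname{Re}V'(\theta)\Big)=\sum_ks[k]\,e^{-nb/2}\cosh(\omega_kb)\,\mathbf a_k, \tag{10}$$
where $\mathbf a_k=(\cos\omega_ka,\,-\frac{2\omega_k}n\sin\omega_ka)$ if $V=P$, and $\mathbf a_k=(\sin\omega_ka,\,\frac{2\omega_k}n\cos\omega_ka)$ if $V=Q$.

For the $\nu=\lceil n/T^2\rceil$ largest values of $k$, we have $e^{-nb/2}\cosh(\omega_kb)\ge c$. Summing over these values,
$$\sum\mathbf a_k\mathbf a_k^T=\tfrac \nu2\mathbf I+O\big(|\sin a|^{-1}+\nu^2/n\big)\succeq\tfrac \nu4\mathbf I.$$
Hence the Gaussian vector (10) has density at most $CT^2/n$. The event $\psi\le5$ confines it to a rectangle with sides $CT^{-15}\sqrt n$ and $CT^{-7}\sqrt n$. Therefore $\mathbb E\Phi\le CT^{-20}$.

By Parseval's identity on circles, $\Phi$ is a Lipschitz function of $\mathbf s$ with constant $CT^{15}/\sqrt n$. Gaussian concentration [12] gives
$$\Pr(\Phi>\mathbb E\Phi+T^{-20})\le\exp(-cn/T^{70})=\exp(-cT^{30}).\qquad\square$$

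**Lemma 5.3.** *Let $\mathcal U$ be a Euclidean space, $\mathcal U_0$ a subspace, $e_1,\dots,e_r\in\mathcal U$, and $\Lambda\ge1$. Suppose that*

1. *$\|\sum_jt_je_j\|\le\Lambda\|\mathbf t\|$ for all $\mathbf t\in\mathbb R^r$;*
2. *every $U\in\mathcal U$ equals $U_0+\sum_jt_je_j$ for some $U_0\in\mathcal U_0$ and $\|\mathbf t\|\le\Lambda\|U\|$.*

*Let $f$ be bounded, measurable and invariant under translation by $\mathcal U_0$, with oscillation at most 8 on every line parallel to some $e_j$. For a standard Gaussian $U$ and $\lambda>0$,*
$$\Pr(|f(U)-\mathbb Ef(U)|>\lambda)\le4\exp\big(-c\lambda^2/(\Lambda^4r)\big).$$

*Proof.* By the first hypothesis, $U$ has the law of $U'+\Lambda^{-1}\sum_j\gamma_je_j$. Here the $\gamma_j$ are independent standard Gaussians, and $U'$ is an independent centered Gaussian vector with covariance at most the identity. Let $\bar f(U')$ be the mean of $f$ over the $\gamma_j$. McDiarmid's inequality [12] gives
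$$\Pr(|f-\bar f|>\lambda/2)\le2e^{-c\lambda^2/r}.$$

Translating $U'$ by $H=U_0+\sum_jt_je_j$ has the same effect on $f$ as translating each $\gamma_j$ by $\Lambda t_j$. The translated and untranslated $\gamma_j$ can be coupled to differ with probability at most $\Lambda|t_j|$. By the second hypothesis,
$$|\bar f(U'+H)-\bar f(U')|\le8\Lambda\sum_j|t_j|\le8\Lambda^2\sqrt r\,\|H\|.$$
Gaussian concentration for $\bar f$ completes the proof. □

## 6. FUTURE WORK

We have not shown that $r_W$ converges, and the bounds in Lemma 4.1 do not meet. Finding the limit amounts to finding the least degree of a trigonometric polynomial that follows the phase of a random one to within a right angle.

Our results are asymptotic and noiseless, and the proof of failure uses the fact that no section follows $I_K$. The behavior of (R$_0$) for a purely Gaussian signal remains open. Theorem 4.1 does restrict how it can fail: for $13/8\le W/L<2$ and large $W$, with the probability stated there, every feasible matrix other than $\mathbf{xx}^T$ is already wrong on the first $\lfloor L/2\rfloor+1$ samples.
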